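# Iterative Algorithms for Lipschitz Stable Quasi-complementarity Problems without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quasi-complementarity problems with a moving cone $K(x)=m(x)+K$, and the corresponding quasi-variational inequalities with any closed convex set $K$, for data whose derivatives are bounded and Lipschitz continuous. Suppose that, in $\mathbb R^n$, the solution exists, is unique and depends Lipschitz continuously on translations of $K$ and shifts of the operator. We prove that gradient descent on a D-gap function then converges linearly from every starting point. No monotonicity is assumed, and the bound on the number of projections depends on neither $n$ nor the shape of $K$. The proof rests on a duality theorem, which also shows that strong regularity of a linear variational inequality over an arbitrary closed convex subset of $\mathbb R^n$ is preserved by transposing the matrix. In Hilbert space we prove convergence under an adjoint inequality, which in finite dimensions is equivalent to stability. Under both conditions, a compact-valued term with a sufficiently small H-Lipschitz constant may be added.

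**Key words** quasi-complementarity problem; closed convex cone; strong regularity; D-gap function; adjoint problem; H-Lipschitz continuous mapping

## 0 Introduction

Complementarity problems go back to Lemke [1] and to Cottle and Dantzig [2]. In the implicit, or quasi, version of Pang [3], the cone moves with the unknown. Chang and Huang [4], Li and Ding [5], and Zeng and Yang [6] treated generalized versions by projection algorithms. In [6] the leading operator is strongly monotone with respect to $g-m$, and a restriction on the constants makes the iteration contractive. Later work improved such restrictions [7,8] and made further use of monotonicity relative to a second mapping [9]. Hypotheses of this kind have two consequences: the solution depends Lipschitz continuously on the data, and an iteration finds it. We ask whether the first property alone yields the second.

Locally, the first property is Robinson's strong regularity [10]. The natural algorithm to test is descent on a smooth merit function, namely the implicit Lagrangian [11,12] or the D-gap function [13,14]. Stationary points of the D-gap function are known to be solutions when the Jacobian is positive definite [14], and, for a box, when it is a P-matrix [15]. Further criteria and gradient inequalities are given in [16, Chapter 10] and [17], and globally convergent projection methods for P-matrix problems in [18]. For a general cone there is an obstacle. Stability concerns the Jacobian, whereas the gradient of the merit function involves its transpose. For polyhedral sets, Robinson's determinantal criterion [19] connects the two. We know of no such connection for arbitrary convex sets.

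In this paper we prove that connection for every closed convex subset of $\mathbb R^n$, with equality of the primal and adjoint constants (Theorem 3.1). It gives an affirmative answer to the question above for smooth data in $\mathbb R^n$ (Theorem 3.2). For affine data of norm $L$ and stability constant $\kappa$, the residual is reduced by a factor $\varepsilon$ in $O(\kappa^2L^2\ln(1/\varepsilon))$ steps, each using two projections. Stability is also necessary for the uniform gradient inequality behind this estimate. We then give a local version, a version in Hilbert space for linear operators with compact skew part, and an algorithm for the set-valued problem.

The merit function and its gradient formula come from [11–14]. The descent argument is that of Polyak [20] and Łojasiewicz [21], and the selection rule is Nadler's [22], as in [6]. Our passage from descent to uniqueness is related to the global inversion theorems of Katriel [23]. Other passages from openness to uniqueness are known for polyhedral sets [24] and for $C^2$-cone reducible sets [25]. Ours needs no structure of $K$ beyond convexity.

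## 1 Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, and let $C(H)$ be the family of its nonempty compact subsets, with Hausdorff metric $d_H$. Let $K$ be a closed convex cone, $K^*=\{v:\langle v,u\rangle\ge0\text{ for all }u\in K\}$ and $K(x)=m(x)+K$. Given $g,m,T:H\to H$ and $A:H\to C(H)$, we seek $x^*\in H$ and $q^*\in A(x^*)$ such that

$$g(x^*)\in K(x^*),\qquad T(x^*)+q^*\in K^*,\qquad \langle g(x^*)-m(x^*),\,T(x^*)+q^*\rangle=0. \tag{1.1}$$

If $m$ takes values in $K$, the polar cone of $K(x)$ is $K^*$, and (1.1) is the problem of [6] with domain $H$ and single-valued $T$.

From now on, $K$ may be any nonempty closed convex set, and $P$ denotes the projection onto $K$. Give $Z=H\times H$ its Hilbert norm, and put

$$\Gamma=\{(u,v)\in Z:\ u\in K,\ \langle v,u'-u\rangle\ge0\text{ for all }u'\in K\},\qquad J(u,v)=(v,-u),$$

$$E(x)=(g(x)-m(x),\,T(x)),\qquad S(y)=\{x\in H:\ E(x)+y\in\Gamma\}\quad(y\in Z).$$

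The operator $J$ is orthogonal and $J^2=-I$. For a cone, $\Gamma$ consists of the pairs $u\in K$, $v\in K^*$ with $\langle u,v\rangle=0$. Thus (1.1) reads

$$x^*\in S(0,q^*),\qquad q^*\in A(x^*). \tag{1.2}$$

A parameter $y=(p,q)$ translates $K$ by $-p$ and shifts $T$ by $q$. Throughout, $E$ is Fréchet differentiable, and there are constants $L>0$ and $\beta\ge0$ with

$$\|E'(x)\|\le L,\qquad \|E'(x)-E'(x')\|\le\beta\|x-x'\|\qquad(x,x'\in H). \tag{1.3}$$

**Definition 1.1** $E$ is *$\kappa$-stable* if every $S(y)$ is a single point and $\|S(y)-S(y')\|\le\kappa\|y-y'\|$ for all $y,y'\in Z$. It is *stable* if it is $\kappa$-stable for some $\kappa>0$.

**Definition 1.2** $E$ satisfies the *adjoint inequality* with constant $\kappa$ if

$$\|w-w'\|\le\kappa\,\|E'(x)^*J(w-w')\|\qquad(x\in H,\ w,w'\in\Gamma). \tag{1.4}$$

For a linear map $E=(I,M)$ we have $E^*J(u,v)=v-M^*u$. In this case (1.4) is a Lipschitz estimate for the problem with operator $M^*$.

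**Lemma 1.1** (see [26]) The function $\varphi(z)=\sup_{u\in K}\{\langle z,u\rangle-\frac12\|u\|^2\}$ has gradient $P$, and

$$0\le\varphi(z+h)-\varphi(z)-\langle Pz,h\rangle\le\tfrac12\|h\|^2 .$$

For each $s>0$, we have $(u,v)\in\Gamma$ if and only if $u=P(u-sv)$. The map $\omega(z)=(Pz,Pz-z)$ is a bijection of $H$ onto $\Gamma$, and

$$\|z-z'\|/\sqrt2\le\|\omega(z)-\omega(z')\|\le\|z-z'\|.$$

For $w=(a,b)\in Z$ and $s=1,2$, define

$$u_s=P(a-sb),\qquad v_s=b-\frac{a-u_s}{s},\qquad w_s=(u_s,v_s)\in\Gamma,\qquad \delta(w)=w_2-w_1.$$

The D-gap function that we use is

$$\Theta(w)=\tfrac14\|a\|^2+\tfrac12\varphi(a-2b)-\varphi(a-b).$$

**Lemma 1.2**

(a) The map $w\mapsto(w_1,w_2)$ is a bijection of $Z$ onto $\Gamma\times\Gamma$. We have $\delta(w)=0$ if and only if $w\in\Gamma$, and then $w_1=w_2=w$.

(b) $\frac12\|\delta(w)\|^2\le\Theta(w)\le2\|\delta(w)\|^2$.

(c) $\nabla\Theta(w)=J\delta(w)$, and $\Theta(w+h)\le\Theta(w)+\langle J\delta(w),h\rangle+\frac32\|h\|^2$. In particular, $\Theta(w)\le\frac32\operatorname{dist}(w,\Gamma)^2$.

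**Proof** (a) By Lemma 1.1, given points $(u_s,v_s)\in\Gamma$ arise from $(a,b)$ exactly when $a-sb=u_s-sv_s$ for $s=1,2$. This linear system has a unique solution $(a,b)$. If the two points coincide, the solution is that point.

(b) Put $\xi=u_1-u_2$, $\zeta=v_2-v_1$ and $e_s=b-v_s$. Then $e_1=\xi+2\zeta$ and $e_2=\xi+\zeta$. The definition of $\Gamma$ gives $\langle v_1,\xi\rangle\le0\le\langle v_2,\xi\rangle$, and hence $\langle\xi,\zeta\rangle\ge0$. The supremum defining $\varphi(a-sb)$ is attained at $u_s$, so

$$\Theta(w)=\langle b,\xi\rangle-\|e_2\|^2+\tfrac12\|e_1\|^2=\langle b,\xi\rangle-\tfrac12\|\xi\|^2+\|\zeta\|^2 .$$

Since $\langle e_2,\xi\rangle\le\langle b,\xi\rangle\le\langle e_1,\xi\rangle$, we get

$$\tfrac12\|\xi\|^2+\|\zeta\|^2+\langle\xi,\zeta\rangle\le\Theta(w)\le\tfrac12\|\xi\|^2+\|\zeta\|^2+2\langle\xi,\zeta\rangle .$$

This proves (b).

(c) Differentiation gives $\nabla\Theta(w)=(\frac12a+\frac12u_2-u_1,\ u_1-u_2)=J\delta(w)$. For $h=(h',h'')$, Lemma 1.1 bounds the first-order remainder above by $\frac14\|h'\|^2+\frac14\|h'-2h''\|^2\le\frac32\|h\|^2$. Expanding at a point of $\Gamma$ gives the last assertion. ∎

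Besides Rademacher's theorem and invariance of domain, we need two known facts.

**Lemma 1.3**

(a) (Area formula [27]) Under a Lipschitz map $\mathbb R^k\to\mathbb R^k$, almost every point has an at most countable preimage.

(b) (John [28]) Let $\Phi:\mathbb R^k\to\mathbb R^k$ be a local homeomorphism. Suppose there is $c>0$ with $\liminf_{z'\to z}\|\Phi(z')-\Phi(z)\|/\|z'-z\|\ge c$ for every $z$. Then $\Phi$ is a homeomorphism onto $\mathbb R^k$.

## 2 Iterative algorithm under the adjoint inequality

In this section $H$ is any Hilbert space. Put $f_y(x)=\Theta(E(x)+y)$. By Lemma 1.2, the zeros of $f_y$ are the points of $S(y)$.

**Algorithm 2.1** Given $y\in Z$ and $x_0\in H$, define for $k=0,1,2,\dots$

$$\delta_k=\delta(E(x_k)+y),\qquad t_k=\frac1{3L^2+\beta\|\delta_k\|},\qquad x_{k+1}=x_k-t_kE'(x_k)^*J\delta_k .$$

A step uses one value of $E$, one product with $E'(x_k)^*$ and two projections onto $K$. It requires neither the constant $\kappa$ nor the inversion of $g$. We write $r_k=\sqrt{f_y(x_k)}$ for the residual.

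**Theorem 2.1** Suppose that (1.4) holds, and put $U=H$, $Y=Z$. For $y\in Y$ and $x_0\in U$, Algorithm 2.1 converges strongly to a point $R_y(x_0)\in S(y)$, and

$$\|x_k-R_y(x_0)\|\le6\kappa r_k,\qquad r_{k+1}\le\Big(1-\frac1{8\kappa^2(3L^2+\sqrt2\beta r_0)}\Big)r_k. \tag{2.1}$$

For $0<\varepsilon<r_0$, we have $r_k\le\varepsilon$ as soon as

$$k\ge8\kappa^2\big(3L^2\ln(r_0/\varepsilon)+\sqrt2\beta r_0\big). \tag{2.2}$$

The map $R_y$ is continuous on $U$, and

$$\|R_y(x)-x\|\le8\kappa\operatorname{dist}(E(x)+y,\Gamma). \tag{2.3}$$

Suppose instead that $\bar x\in S(0)$, and that (1.4) is assumed only for $x$ near $\bar x$ and $w,w'$ near $E(\bar x)$. Then the same conclusions hold with $U$ and $Y$ sufficiently small open balls about $\bar x$ and $0$.

**Proof** Put $\xi_k=E'(x_k)^*J\delta_k$. By Lemma 1.2(c) and (1.3),

$$r_{k+1}^2\le r_k^2-t_k\|\xi_k\|^2+\tfrac12t_k^2(\beta\|\delta_k\|+3L^2)\|\xi_k\|^2=r_k^2-\tfrac12t_k\|\xi_k\|^2 .$$

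If $r_k=0$, the sequence is constant from then on. Otherwise $r_k-r_{k+1}\ge t_k\|\xi_k\|^2/(4r_k)$.

The vector $\delta_k$ is a difference of two points of $\Gamma$. Hence (1.4) and Lemma 1.2(b) give $\|\xi_k\|\ge\|\delta_k\|/\kappa\ge r_k/(\sqrt2\kappa)$. It follows that

$$r_k-r_{k+1}\ge\frac{t_kr_k}{8\kappa^2},\qquad \|x_{k+1}-x_k\|\le6\kappa(r_k-r_{k+1}). \tag{2.4}$$

Also $t_k\ge1/(3L^2+\sqrt2\beta r_k)$. Thus $r_k\to0$ geometrically, $\{x_k\}$ is a Cauchy sequence, its limit lies in $S(y)$, and (2.1) holds.

The function $V(r)=3L^2\ln r+\sqrt2\beta r$ is concave. As long as $r_{k+1}>0$, we therefore have

$$V(r_k)-V(r_{k+1})\ge V'(r_k)(r_k-r_{k+1})\ge\frac1{8\kappa^2}.$$

Summation gives (2.2). Each $x_k$ is a continuous function of $x_0$, and by (2.1) the convergence is locally uniform in $x_0$. Hence $R_y$ is continuous. Estimate (2.3) follows from (2.1) with $k=0$ and Lemma 1.2(c).

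For the local statement, note that $w_1$ and $w_2$ depend continuously on $w$ and equal $w$ on $\Gamma$. So there is $\rho>0$ such that (1.4) applies to $\delta(E(x)+y)$ whenever $\|x-\bar x\|<\rho$ and $\|y\|<\rho$. Choose $U$ and $Y$ so small that $\|y\|<\rho$ and $\|x_0-\bar x\|+6\kappa r_0<\rho$ on $U\times Y$. By (2.4) and induction, all iterates stay within distance $\rho$ of $\bar x$, and the same proof applies. ∎

The continuity of the algorithm in its starting point forces uniqueness.

**Lemma 2.1** In either case of Theorem 2.1, suppose that $S(y)$ is at most countable for all $y$ in a dense subset of $Y$. Then

$$\|x-x'\|\le8\kappa\|y-y'\|\qquad(y,y'\in Y,\ x\in S(y)\cap U,\ x'\in S(y')\cap U). \tag{2.5}$$

The countability assumption always holds when $H=\mathbb R^n$.

**Proof** Let $\hat y$ belong to the dense subset. Then $R_{\hat y}(U)$ is a connected, at most countable subset of $H$, so it is a single point. Hence $R_{\hat y}(x)=R_{\hat y}(x')$, and (2.3) gives

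$$\|x-x'\|\le8\kappa\big(\|y-\hat y\|+\|y'-\hat y\|\big).$$

Letting $\hat y\to y$ proves (2.5).

If $H=\mathbb R^n$, then $S(y)$ consists of the first components of the preimages of $y$ under $(x,z)\mapsto\omega(z)-E(x)$. This is a Lipschitz map of $\mathbb R^{2n}$ into itself, so Lemma 1.3(a) applies. ∎

## 3 Stability and the adjoint problem

We now show that stability implies the adjoint inequality in finite dimensions.

**Definition 3.1** Let $H=\mathbb R^n$ and $\bar w\in\Gamma$, and let $B:\mathbb R^n\to\mathbb R^{2n}$ be linear. With $w,w'$ ranging over $\Gamma$, put

$$\lambda(B,\bar w)=\liminf_{\substack{w,w'\to\bar w\\ 0\ne a\to0}}\frac{\|w-w'-Ba\|}{\|a\|},\qquad \lambda^*(B,\bar w)=\liminf_{\substack{w,w'\to\bar w\\ w\ne w'}}\frac{\|B^*J(w-w')\|}{\|w-w'\|}.$$

**Theorem 3.1** For every nonempty closed convex set $K\subset\mathbb R^n$, every $\bar w\in\Gamma$ and every $B$,

$$\lambda(B,\bar w)=\lambda^*(B,\bar w).$$

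**Proof** We omit $\bar w$ from the notation.

*Step 1. If $\lambda^*(B)>0$, then $\lambda(B)>0$.* Apply the local case of Theorem 2.1 and Lemma 2.1 to $E(x)=\bar w+Bx$ at $\bar x=0$, with some $\kappa>1/\lambda^*(B)$. For $w,w'\in\Gamma$ we have $a\in S(w-\bar w-Ba)$ and $0\in S(w'-\bar w)$. If $w,w'$ are near $\bar w$ and $a$ is small, (2.5) gives $\|a\|\le8\kappa\|w-w'-Ba\|$.

*Step 2. If $\lambda(B)>0$, then $\lambda^*(B)>0$.* Taking $w=w'$ shows that $B$ is injective, so its range $W$ has dimension $n$.

For $w,w'$ near $\bar w$, let $Ba$ be the orthogonal projection of $w-w'$ onto $W$. Then $a$ is small, and $\|a\|\le C\operatorname{dist}(w-w',W)$ for a constant $C$. Since $\|w-w'\|\le\operatorname{dist}(w-w',W)+\|B\|\|a\|$, there is $c>0$ with

$$\operatorname{dist}(w-w',\operatorname{range}B)\ge c\|w-w'\|\qquad(w,w'\in\Gamma\text{ near }\bar w). \tag{3.1}$$

Let $\widetilde B$ be a linear isometry of $\mathbb R^n$ onto the $n$-dimensional space $J(W^\perp)=\ker(B^*J)$. Since $J$ is orthogonal, $\|\widetilde B^*J\zeta\|=\operatorname{dist}(\zeta,W)$ for all $\zeta$. Thus (3.1) gives $\lambda^*(\widetilde B)>0$, and Step 1 gives $\lambda(\widetilde B)>0$.

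Now (3.1) applies to $\widetilde B$ as well, and yields

$$\operatorname{dist}(w-w',\ker(B^*J))\ge c'\|w-w'\|\qquad(w,w'\in\Gamma\text{ near }\bar w)$$

for some $c'>0$. The operator $B^*J$ is bounded below on the orthogonal complement of its kernel. Hence $\lambda^*(B)>0$.

*Step 3. Equality.* By Steps 1 and 2 we may assume that both numbers are positive. Let $\bar z=\omega^{-1}(\bar w)$. At a point $z$ where $P=\nabla\varphi$ is differentiable, $D=P'(z)$ is symmetric. The space

$$\Lambda_z=\operatorname{range}\omega'(z)=\{(Dh,Dh-h):h\in\mathbb R^n\}$$

has dimension $n$, and the symmetry of $D$ gives $J\Lambda_z=\Lambda_z^\perp$. Consequently,

$$\sigma(z):=\min_{\|a\|=1}\operatorname{dist}(Ba,\Lambda_z)=\min_{\zeta\in\Lambda_z,\ \|\zeta\|=1}\|B^*J\zeta\|. \tag{3.2}$$

Indeed, these are the least singular values of the projection of $B$ onto $\Lambda_z^\perp$ and of its adjoint, two maps between $n$-dimensional spaces.

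Let $\sigma_0$ be the limit, as $\rho\downarrow0$, of the infimum of $\sigma(z)$ over the differentiability points with $\|z-\bar z\|<\rho$. Taking difference quotients at these points shows that $\lambda(B)\le\sigma_0$ and $\lambda^*(B)\le\sigma_0$.

Conversely, fix $0<\sigma'<\sigma_0$. Since $\lambda(B)$ and $\lambda^*(B)$ are positive, the maps

$$\Xi(a,z)=\omega(z)-Ba,\qquad \Phi(z)=B^*J\omega(z)$$

are bi-Lipschitz near $(0,\bar z)$ and $\bar z$, respectively. By invariance of domain, they have Lipschitz inverses on small balls about $\Xi(0,\bar z)$ and $\Phi(\bar z)$.

Lipschitz maps between spaces of equal dimension preserve null sets. So at almost every point of either ball, the inverse is differentiable and $P$ is differentiable at the corresponding $z$. If the balls are small, then $\sigma(z)\ge\sigma'$ there. By the chain rule and the two expressions in (3.2), the first component of $\Xi^{-1}$ and the map $\omega\circ\Phi^{-1}$ have derivatives of norm at most $1/\sigma'$ almost everywhere. Both are therefore $(1/\sigma')$-Lipschitz on these balls.

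This gives $\lambda(B)\ge\sigma'$ and $\lambda^*(B)\ge\sigma'$. Letting $\sigma'\uparrow\sigma_0$ completes the proof. ∎

Let $N_K$ denote the normal cone. Following Robinson [10], call a matrix $M$ *strongly regular* at $\bar w=(\bar u,\bar v)\in\Gamma$ if the map $q\mapsto\{u:q\in Mu+N_K(u)\}$ has a single-valued Lipschitz localization at $M\bar u-\bar v$ for $\bar u$.

**Corollary 3.1** For every nonempty closed convex set $K\subset\mathbb R^n$ and every $\bar w\in\Gamma$, the matrix $M$ is strongly regular at $\bar w$ if and only if $M^*$ is.

**Proof** The inclusion $q\in Mu+N_K(u)$ says that $q=Mu-v$ for some $(u,v)\in\Gamma$. By invariance of domain applied to $z\mapsto MPz-(Pz-z)$, strong regularity of $M$ is equivalent to an estimate

$$\|w-w'\|\le C\|M(u-u')-(v-v')\|\qquad(w=(u,v),\ w'=(u',v')\in\Gamma\text{ near }\bar w). \tag{3.3}$$

For $B=(I,M)$, strong regularity of $M^*$ thus means that $\lambda^*(B,\bar w)>0$. Then $\lambda(B,\bar w)>0$, and (3.1) implies (3.3). Interchanging $M$ and $M^*$ gives the converse. ∎

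**Lemma 3.1** Let $H=\mathbb R^n$. If $S$ has a single-valued $\kappa$-Lipschitz localization at $\bar y$ for $\bar x$, then $\lambda^*(E'(\bar x),E(\bar x)+\bar y)\ge1/\kappa$.

**Proof** Let $w,w'\in\Gamma$ be near $E(\bar x)+\bar y$, and let $a$ be small. Then $\bar x+a\in S(w-E(\bar x+a))$ and $\bar x\in S(w'-E(\bar x))$. Hence

$$\|a\|\le\kappa\|w-w'-E'(\bar x)a\|+\tfrac12\kappa\beta\|a\|^2 .$$

So $\lambda(E'(\bar x),E(\bar x)+\bar y)\ge1/\kappa$, and Theorem 3.1 applies. ∎

The following theorem is our main result.

**Theorem 3.2** Let $K\subset\mathbb R^n$ be a nonempty closed convex set, and let (1.3) hold.

(a) $E$ is $\kappa$-stable if and only if it satisfies the adjoint inequality with the same constant $\kappa$.

(b) If $E$ is $\kappa$-stable, then for every $y$ and every $x_0$, Algorithm 2.1 converges to $S(y)$ with the bounds (2.1) and (2.2).

(c) $E$ is stable if and only if there is $c>0$ such that $\|\nabla f_y(x)\|^2\ge cf_y(x)$ for all $x$ and $y$.

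**Proof** (a) Let $E$ be $\kappa$-stable, and fix $x$. For any $\bar w\in\Gamma$, Lemma 3.1 with $\bar y=\bar w-E(x)$ gives $\lambda^*(E'(x),\bar w)\ge1/\kappa$. By invariance of domain, $\Phi=E'(x)^*J\omega$ is a local homeomorphism, and it satisfies Lemma 1.3(b) with $c=1/(\sqrt2\kappa)$. It is therefore a homeomorphism of $\mathbb R^n$. The map $\omega\circ\Phi^{-1}$ has pointwise Lipschitz constant at most $\kappa$ everywhere, so it is $\kappa$-Lipschitz. This is (1.4).

Conversely, let (1.4) hold. By Theorem 2.1 and Lemma 2.1, $E$ is $8\kappa$-stable. Fix $y$, and put $x=S(y)$ and $\bar w=E(x)+y$. Theorem 3.1 gives $\lambda(E'(x),\bar w)\ge1/\kappa$. Let $y'\to y$, and put $a=S(y')-x$ and $w=E(x+a)+y'\in\Gamma$. Then $\|a\|\le8\kappa\|y'-y\|$ and

$$\|a\|\le(\kappa+o(1))\|w-\bar w-E'(x)a\|\le(\kappa+o(1))\big(\|y'-y\|+\tfrac12\beta\|a\|^2\big).$$

Thus $S$ has pointwise Lipschitz constant at most $\kappa$ everywhere, and so it is $\kappa$-Lipschitz.

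(b) This follows from (a) and Theorem 2.1.

(c) We have $\nabla f_y(x)=E'(x)^*J\delta(E(x)+y)$. By Lemma 1.2(a), as $y$ varies, $\delta(E(x)+y)$ runs through all differences of points of $\Gamma$. By Lemma 1.2(b), (1.4) therefore implies the gradient inequality with $c=1/(2\kappa^2)$. Conversely, the gradient inequality implies (1.4) with $\kappa=\sqrt{2/c}$. Now apply (a). ∎

**Theorem 3.3** Let $K\subset\mathbb R^n$ be a nonempty closed convex set, let (1.3) hold, and let $\bar x\in S(0)$. Suppose that $S$ has a single-valued $\kappa$-Lipschitz localization at $0$ for $\bar x$, and let $\kappa'>\kappa$. Then Algorithm 2.1 with $y=0$ converges to $\bar x$ from every sufficiently close starting point, and (2.1), (2.2) hold with $\kappa'$ in place of $\kappa$.

If $g-m=I$, the same conclusion holds, for some $\kappa'$, whenever $T'(\bar x)$ is strongly regular at $E(\bar x)$.

**Proof** Lemma 3.1 gives $\lambda^*(E'(\bar x),E(\bar x))\ge1/\kappa$. By continuity of $E'$, inequality (1.4) holds locally with constant $\kappa'$. In the second case, Corollary 3.1 gives $\lambda^*(E'(\bar x),E(\bar x))>0$, so (1.4) holds locally with some constant. In both cases the local part of Theorem 2.1 applies. By (2.3) and (2.5), the limit is $\bar x$ when $x_0$ is close enough to $\bar x$. ∎

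Finite dimension entered Lemma 2.1 only through the countability of solution sets. This gives an infinite-dimensional case.

**Theorem 3.4** Let $K$ be a nonempty closed convex subset of a Hilbert space, and let $M$ be a bounded linear operator with $M-M^*$ compact. If $E=(I,M)$ is stable, then it satisfies the adjoint inequality with some constant. Hence Algorithm 2.1 converges linearly to $S(y)$ for every $y$ and $x_0$.

**Proof** Put $\Phi_M(z)=MPz-(Pz-z)$. Stability, applied to parameters $(0,q)$, shows that $\Phi_M$ is a bi-Lipschitz homeomorphism of $H$. Thus (3.3) holds on all of $\Gamma$. This is the adjoint inequality for $\widetilde E=(I,M^*)$.

Write $M^*-M=N_0+N_1$, where $N_0$ has finite rank and $\|N_1\|$ is so small that $\Psi=\Phi_M+N_1P$ is still a bi-Lipschitz homeomorphism. Then

$$\Phi_{M^*}\circ\Psi^{-1}=I+N_0P\Psi^{-1}.$$

This Lipschitz map sends each coset of the finite-dimensional range of $N_0$ into itself. Applying Lemma 1.3(a) on each coset shows that $\Phi_{M^*}$ has at most countable fibers over a dense subset of $H$.

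The solution set of $\widetilde E$ at $(p,q)$ is $P(\Phi_{M^*}^{-1}(M^*p-q))-p$. It is therefore at most countable for a dense set of parameters. By Theorem 2.1 and Lemma 2.1, $\widetilde E$ is stable. The first paragraph, applied to $M^*$, now gives the adjoint inequality for $E$. ∎

## 4 Iterative algorithm for the generalized strongly nonlinear quasi-complementarity problem

We return to (1.2), which is (1.1) when $K$ is a cone. The values of $A$ need not be convex. We assume that $E$ is stable and satisfies (1.4) with constant $\kappa$. In $\mathbb R^n$, Theorem 3.2 shows that $\kappa$-stability alone suffices. Note that (1.4) implies $\kappa L\ge1$.

Let $\kappa_0$ be a Lipschitz constant of $q\mapsto S(0,q)$, and suppose that

$$d_H(A(x),A(x'))\le\gamma\|x-x'\|\quad(x,x'\in H),\qquad \kappa_0\gamma<1. \tag{4.1}$$

Put $\eta=(1-\kappa_0\gamma)/4$.

**Algorithm 4.1** Take $x^0\in H$ and $q^0\in A(x^0)$. Given $x^j$ and $q^j$, run Algorithm 2.1 from $x^j$ with $y=(0,q^j)$. Stop when the residual is at most $\eta/(8\kappa L)$ times its initial value $\varrho_j$, and call the resulting point $x^{j+1}$. Let $q^{j+1}$ be a point of $A(x^{j+1})$ nearest to $q^j$.

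**Theorem 4.1** Under these assumptions, $x^j\to x^*$ and $q^j\to q^*$ strongly, where $(x^*,q^*)$ solves (1.2). The quantities $\|x^j-x^*\|$, $\|q^j-q^*\|$ and $\varrho_j$ are $O(\theta^j)$, with $\theta=(1+\kappa_0\gamma)/2$. Stage $j$ uses at most

$$1+8\kappa^2\big(3L^2\ln(8\kappa L/\eta)+\sqrt2\beta\varrho_j\big)$$

steps of Algorithm 2.1.

**Proof** The bound on the number of steps follows from (2.2). Put $z^j=S(0,q^j)$ and $d_j=\|x^j-z^j\|$. Lemma 1.2(c) gives $\varrho_j\le\sqrt{3/2}\,Ld_j$. By (2.1) and the stopping rule,

$$\|x^{j+1}-z^j\|\le\eta d_j,\qquad \|x^{j+1}-x^j\|\le(1+\eta)d_j .$$

The choice of $q^{j+1}$ and (4.1) give $\|q^{j+1}-q^j\|\le\gamma(1+\eta)d_j$. Hence

$$d_{j+1}\le\eta d_j+\kappa_0\gamma(1+\eta)d_j\le\theta d_j .$$

Both sequences therefore converge at the stated rate. Since $d_j\to0$ and $S$ is continuous, $x^*=S(0,q^*)$. Finally,

$$\operatorname{dist}(q^*,A(x^*))\le\|q^*-q^j\|+\gamma\|x^j-x^*\|\to0,$$

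so $q^*\in A(x^*)$. ∎

**Remark 4.1** Suppose that $G=g-m$ is a bi-Lipschitz homeomorphism of $H$, and that $T$ is $\alpha$-strongly monotone with respect to $G$, as in [6]. Then $E$ is stable, by the classical theory of strongly monotone inequalities. It also satisfies (1.4) in any Hilbert space. Indeed, for $M=T'(x)G'(x)^{-1}$ and a difference $(u,v)$ of points of $\Gamma$,

$$E'(x)^*J(u,v)=G'(x)^*(v-M^*u),\qquad \langle M^*u-v,u\rangle\ge\alpha\|u\|^2 .$$

The stable class is strictly larger. Take $K=\mathbb R^3_+$, $g=I$, $m=0$ and $T(x)=(I+3Q)x+q$, where $Q$ is a cyclic permutation matrix. All principal minors of $I+3Q$ are positive, so $E$ is stable. Two eigenvalues of $I+3Q$ have real part $-1/2$. Hence an interior solution is an unstable fixed point of the projection iteration $x\mapsto P(x-\rho T(x))$ for every $\rho>0$.

**Remark 4.2** Unlike the algorithms of [6], ours require $E$ to be differentiable and use products with $E'(x)^*$. Nonsmooth terms are admitted only through $A$. We do not know whether stability implies (1.4) in infinite dimensions without an assumption such as that of Theorem 3.4, nor whether the exponent $2$ of $\kappa L$ in (2.2) is optimal.
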